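# Limits of Restricted Bayesian Clustering for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can learn faster by clustering state-action pairs that share dynamics. To keep posterior sampling exact and cheap, Mandel et al. [2016] restrict the prior to a small space of clusterings. We show that this restriction can stop learning permanently. On a deterministic 63-state MDP where unclustered posterior sampling has total expected regret below 7, their algorithm TCRL-Theoretic errs in every episode after the first with probability above 0.9999.

We then classify all fixed clustering priors that use uniform Dirichlet parameters and include the unclustered hypothesis. Over environments in which all $N$ outcomes have positive probability, the worst asymptotic regret exponent is exactly $\min\{1,\delta(N-1)/2\}$, where $\delta$ is a combinatorial *defect* of the clustering space. Consequently, a prior that can make $k$ merges and has sublinear regret in all these environments needs at least $2^k/(k^2+1)$ clusterings. For fixed $N$, we enlarge the TCRL prior to obtain polynomial-time exact sampling and logarithmic regret. For unbounded $N$, sampling on worst-case data is NP-hard for every such convergent prior with large clusters and weights that are not too small.

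## 1 Introduction

An agent that generalizes across states risks explaining away the very states it ought to explore. Posterior sampling appears to remove this risk. If the prior gives some weight to the hypothesis that all states differ, one expects the agent to test that hypothesis from time to time.

Mandel et al. [2016] built two algorithms on this idea, under the name Thompson Clustering for Reinforcement Learning (TCRL). TCRL-Theoretic samples exactly from a small space of clusterings and inherits a Bayesian regret bound. TCRL-Relaxed samples approximately from a large space and comes with a guarantee of convergence to optimal behavior. It is natural to hope that the first design also converges, perhaps with a better choice of small space.

We show that it does not. Suppose many well-visited states share their dynamics, while one rarely visited state is different. The evidence for merging the well-visited states grows polynomially with time. If every available clustering that merges them also includes the exception, this evidence suppresses exploration of the exception, about which it says nothing. The probabilities of exploring can then have a finite sum.

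Our main result measures this effect for every fixed clustering prior with uniform Dirichlet parameters that includes the unclustered hypothesis. The regret exponent depends on the prior through a single integer, and the prior weights play no role. This yields an exponential lower bound on the size of any clustering space that must work in all environments. It also shows when exact sampling, large clusters and convergence can be combined. They can when the number of outcomes is fixed. When it is unbounded, sampling becomes NP-hard on worst-case data, under a mild condition on the weights.

## 2 Setting and Background

We use the relative outcome model [Leffler et al., 2007; Mandel et al., 2016]. There are finite sets of states $\mathcal S$ and actions $\mathcal A$, and outcomes $1,\dots,N$ with $N\ge2$. Each state-action pair $i$ has an unknown outcome distribution $\theta_i^*$. The reward and next state are known functions of the pair and the outcome. Episodes begin at a fixed state and last $\tau$ steps. An environment is **noisy** if $\theta_i^*(o)>0$ for all $i$ and $o$.

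Policies are deterministic and may depend on the step within the episode. Let $V_\pi(\theta)$ be the expected return of $\pi$ under dynamics $\theta$. The regret after $T$ episodes is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_\pi V_\pi(\theta^*)-V_{\pi_t}(\theta^*)\Big).$$
Unless we say "Bayesian", $\theta^*$ is fixed. Asymptotic notation refers to $T\to\infty$, and constants $c,C>0$ may depend on the prior and the environment.

**Clustering priors** A clustering prior consists of a finite set $X$, a family $\mathcal F$ of partitions of $X$, and positive weights $w_P$ for $P\in\mathcal F$ that sum to one. We always assume that $\mathcal F$ contains the partition into singletons. An environment for this prior is an MDP in which $X$ labels some of the state-action pairs. Any other pairs are always singletons.

The prior draws $P$ and gives each block an independent parameter from the uniform distribution $\lambda$ on the simplex, that is, Dirichlet$(1,\dots,1)$. We write $\lambda_P$ for the resulting law of $\theta$ and $|P|$ for the number of blocks.

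**Posterior sampling** Before each episode, the agent draws $\theta$ from the exact posterior and follows a policy optimal for $\theta$ [Strens, 2000; Osband et al., 2013]. We reserve the name PSRL for the case where all pairs are singletons.

**TCRL-Theoretic** This algorithm arranges the states in a tree by breadth-first search. Independently for each action and each depth $D\ge1$, it leaves the states at that depth unclustered with prior probability $1/2$. Otherwise it groups them by their ancestor at a depth chosen uniformly from $0,\dots,D-1$.

## 3 Related Work

**Bayesian guarantees** Asmuth et al. [2009] clustered dynamics with a Chinese restaurant process prior, which supports all partitions. Mandel et al. [2016] proposed restricting the support. Their regret bound comes from Osband et al. [2013], whose analysis applies to any prior and was recently sharpened to the minimax rate by Goo and Hong [2026]. These bounds average over the prior, so they do not detect the failures studied here.

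**Guarantees in a fixed environment** Gopalan and Mannor [2015] prove high-probability logarithmic regret for general parameterized MDPs. They assume that the posterior probability of the optimal policy stays bounded below on typical data. We identify the clustering spaces for which a bound of this kind always holds, and the price of its failure. Our use of inverse posterior probabilities follows analyses of independent priors [Agrawal and Goyal, 2013; Wang and Chen, 2018].

**Failures of posterior sampling** Honda and Takemura [2014] obtain polynomial regret from certain improper priors in Gaussian bandits. Hamidi and Bayati [2020] and Zhang and Combes [2021] exhibit learning times exponential in the dimension. Fudenberg and He [2026] show that a full-support prior with an atom can keep a patient Bayesian agent from the full-information payoff. These works give particular examples, whereas we give matching upper and lower exponents for every prior in a class. We use two classical ideas: the polynomial penalty that marginal likelihood places on extra parameters [Schwarz, 1978], and change of measure [Lai and Robbins, 1985].

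**Complexity of sampling** Exact clustering posteriors can be computed in exponential time [Kohonen and Corander, 2016], and posterior sampling is hard for particular topic and mixture models [Sontag and Roy, 2011; Tosh and Dasgupta, 2019]. Our hardness result instead covers a whole class of priors, defined by a convergence requirement. Our enlarged prior borrows the individual opt-out used in clinical trial models [Neuenschwander et al., 2016], and its sampler uses a recursion over sufficient statistics as in Fearnhead [2005].

## 4 Restricted Clustering Spaces

The relevant question is whether a space can make an exception without discarding its other merges. For a partition $P$ and a set $U\subseteq X$, let $P^U$ agree with $P$ on $U$ and make every element outside $U$ a singleton. The **defect** of $\mathcal F$ is
$$\delta=\max_{P\in\mathcal F,\;U\subseteq X}\ \min\big\{|P'|-|P^U| : P'\in\mathcal F,\ P'\text{ refines }P^U\big\}.$$
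Thus $\delta=0$ exactly when $\mathcal F$ is closed under isolating elements.

For example, Figure 1 of Mandel et al. [2016] shows the space $\{1|2|3|4,\ 12|34,\ 1234\}$. Isolating 4 from $1234$ gives $123|4$, whose only available refinement has two more blocks. The defect is 2. Likewise, a complete binary layer of $n$ states has defect $n-2$.

**Theorem 4.1.** *Consider posterior sampling with a clustering prior of defect $\delta$, and let $\kappa=\delta(N-1)/2$.*

*(a) If $\kappa=0$, then $\mathbb E\,\mathrm{Reg}(T)=O(\log T)$ in every environment.*

*(b) If $0<\kappa\le1$, then in every noisy environment $\mathbb E\,\mathrm{Reg}(T)$ is both $O(T^\kappa\log T)$ and $o(T)$. For every $\varepsilon>0$, some noisy environment has $\mathbb E\,\mathrm{Reg}(T)=\Omega(T^{\kappa-\varepsilon})$.*

*(c) If $\kappa>1$, there is a noisy environment in which, with positive probability, only finitely many episodes use an optimal policy. In particular, $\mathbb E\,\mathrm{Reg}(T)=\Omega(T)$.*

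After some preliminaries, we treat TCRL-Theoretic directly, since it builds its prior from the MDP. We then prove the lower and upper bounds.

### 4.1 Preliminaries: Comparing clusterings

Let $d=(N-1)/2$, and let $\|\cdot\|$ be the $\ell_1$ norm. For outcome counts $n_o$ with total $n$, the marginal likelihood is
$$\int\prod_o\psi(o)^{n_o}\,d\lambda(\psi)=\frac{\prod_o n_o!}{N(N+1)\cdots(N+n-1)}.\tag{1}$$
If $\hat\theta$ is the empirical distribution, the likelihood divided by its maximum is $L(\psi)=\exp(-n\,\mathrm{KL}(\hat\theta\|\psi))\le1$. We set $L=1$ when $n=0$. The following elementary estimates are proved in Section 8.

**Lemma 4.2.** *Let $0<r<1$ and let $\phi$ be a distribution. With constants depending only on $N$ and $r$:*

*(i) $L(\psi)\le e^{-n\|\psi-\hat\theta\|^2/2}$ and $(n+1)^{-N}\le\int L\,d\lambda\le C(n+1)^{-d}$.*

*(ii) If $\min_o\phi(o)\ge2r$, then $\int_{\|\psi-\phi\|\le r}L\,d\lambda\ge c(n+1)^{-d}L(\phi)$.*

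*(iii) For any $\phi$, $\int_{\|\psi-\phi\|\le2r}L\,d\lambda\ge r^N(n+1)^{-N}L(\phi)^{1-r}$.*

Part (ii) is unchanged by rescaling $L$. It therefore applies to a product of likelihoods, with $n$ the pooled count.

Write $n_i,\hat\theta_i,L_i$ for these quantities at pair $i$, and $\Theta$ for the whole parameter space. Define
$$M_P(E)=\int_E\prod_iL_i(\theta_i)\,d\lambda_P(\theta),\qquad M=\sum_{P\in\mathcal F}w_PM_P.$$
The posterior is $M(\cdot)/M(\Theta)$. After at most $t$ episodes, the singleton partition and part (i) give
$$M(\Theta)\ge c\,t^{-C}.\tag{2}$$
Finally, if data come from a strictly positive distribution $\phi$, the law of the iterated logarithm gives $n\,\mathrm{KL}(\hat\theta\|\phi)=O(\log\log n)$. Hence, almost surely,
$$L(\phi)=n^{-o(1)}.\tag{3}$$

### 4.2 TCRL-Theoretic

Take a complete binary tree of depth $D\ge3$ with leaves $\ell_1,\dots,\ell_n$ from left to right, where $n=2^D$. There are two actions $a,b$ and two outcomes, *hit* and *miss*. Transitions ignore the outcome.

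- At an internal state, $a$ moves to the left child and $b$ to the right child.
- Under either action, $\ell_1$ and $\ell_2$ lead to $\ell_3$, each later leaf leads to the next, and $\ell_n$ loops.
- Action $b$ costs $1/2$ at the parent of $\ell_1$ and $\ell_2$, and costs 2 elsewhere.
- A hit under $a$ pays $1/2$ at $\ell_1$ and pays 1 at $\ell_2$. All other rewards are zero.

Episodes start at the root and have length $D+n-1$. The tree built by TCRL-Theoretic is this same tree: each internal state has exactly two successors, and every leaf has been queued before any leaf is expanded.

In the true dynamics, $(\ell_2,a)$ always hits and every other pair always misses. So all pairs but one are identical.

**Theorem 4.3.** *In this environment, PSRL has $\mathbb E\,\mathrm{Reg}(T)\le6.5$ for all $T$. With probability at least $1-Dn^22^{5-n}$, TCRL-Theoretic has $\mathrm{Reg}(T)\ge(T-1)/2$ for all $T$.*

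*Proof.* Paying the cost of 2 is never optimal under any dynamics. So the agent chooses between $\ell_1$ and $\ell_2$, and uses $a$ at every leaf it visits. If $u_1,u_2$ are the sampled hit probabilities at these two leaves, the sampled values are $u_1/2$ and $u_2-1/2$. The true values are 0 and $1/2$.

If $u_1=u_2<1$, the agent chooses $\ell_1$. Every available clustering of the leaves except the singleton partition merges $\ell_1$ with $\ell_2$. So TCRL-Theoretic visits $\ell_2$ only if it samples the singleton partition.

Suppose $t\ge1$ episodes have passed and $\ell_2$ has been visited at most once. Each of $\ell_3,\dots,\ell_n$ has $t$ misses, so by (1) the singleton partition has marginal likelihood at most $(t+1)^{-(n-2)}$. The single cluster has $t(n-1)$ observations with at most one hit, so its marginal likelihood is at least $(nt)^{-2}$. The ratio of their prior weights is $D$. The next episode therefore visits $\ell_2$ with probability at most $Dn^2(t+1)^{-(n-4)}$. These bounds sum over $t\ge1$ to at most $Dn^22^{5-n}$, which bounds the probability of any visit after the first episode.

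PSRL errs when $1-u_1\le2(1-u_2)$. After its first error, $\Pr(1-u_1\le x)\le x^2$. After $j$ visits to $\ell_2$, the variable $y=1-u_2$ is Beta$(1,j+1)$. The error probability is then at most
$$q_j=\mathbb E\big[\min(1,2y)^2\big]\le\min\Big\{\frac23,\ \frac8{(j+2)(j+3)}\Big\}.$$
The expected number of errors is at most $1+\sum_{j\ge0}q_j/(1-q_j)\le1+3\cdot4=13$, and each costs $1/2$. □

Taking $n=32$ gives the example in the abstract.

Determinism is not essential. Suppose that under $a$ the leaves other than $\ell_2$ share a hit probability $u\in(0,1)$, while that of $\ell_2$ exceeds $(1+u)/2$. Along the history that never visits $\ell_2$, Lemma 4.2(i), (ii) and (3) bound the posterior probability of the singleton partition by $t^{-(n-2)/2+o(1)}$. The probabilities of visiting $\ell_2$ are thus almost surely summable, and each is less than one. So with positive probability $\ell_2$ is never visited. A Chinese restaurant process with base measure $\lambda$ generates such dynamics with positive probability. Hence TCRL-Theoretic has linear Bayesian regret on this MDP when the dynamics come from that prior.

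### 4.3 Lower bounds

Now take any prior with $\delta\ge1$, and fix $P$ and $U$ attaining the defect. The set $W=X\setminus U$ is nonempty. We build an MDP in which exploring $W$ is attractive only if the sampled partition refines $P^U$.

**Two sets of dynamics** Let $\phi(u)$ put mass $u$ on outcome 1 and divide the rest equally. Then $\mathrm{KL}(\phi(v)\|\phi(u))$ is the Bernoulli divergence $\mathrm{kl}(v,u)$.

Choose numbers $v_i\in(0,1)$, $i\in X$, that coincide exactly within the blocks of $P$. Set $u_i=v_i$ for $i\in U$. For $j\in W$, choose distinct $u_j\in(0,1)$ different from all the $v_i$. The $u_i$ then coincide exactly within the blocks of $P^U$.

The true dynamics are $\theta_i^*=\phi(u_i)$, and the *decoy* dynamics are $\theta_i'=\phi(v_i)$. Pairs outside $X$ have distribution $\phi(1/2)$ in both.

Fix $\varepsilon\in(0,1)$. Choose $\rho>0$ so that the intervals $[u_i-\rho,u_i+\rho]$ lie in $(0,1)$ and are disjoint for distinct values $u_i$, and so that
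$$\min_{|u-u_j|\le\rho}\mathrm{kl}(v_j,u)>(1-\varepsilon)\,\mathrm{kl}(v_j,u_j)\qquad(j\in W).\tag{4}$$

**The MDP** There are two actions $a,b$, and each $i\in X$ labels the pair $(x_i,a)$ for its own state $x_i$. Except at the start state, $b$ has the same transitions as $a$ and a penalty large enough that it is never optimal. An episode runs as follows, with unspecified rewards equal to zero.

1. At the start, the agent either *goes* (action $a$) or *waits* (action $b$). Waiting inserts three extra states before the next stage.
2. It passes once through each $x_i$, $i\in U$, regardless of outcomes.
3. It descends a complete binary tree, branching on whether the outcome is 1. Each leaf is identified with a gate $g_j$, $j\in W$, and every gate occurs. Let $p_j(\theta)$ be the probability of reaching $g_j$, and let $p_j=p_j(\theta^*)>0$.
4. Gate $g_j$ leads to $x_j$ and pays $\eta-(1+u_j)^2$, where $\eta=\rho^2\min_jp_j/2$.
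5. At $x_j$, outcome 1 pays $2u_j$ and stays. Any other outcome pays $1+2u_j$ and leads to an absorbing state.

Choose $\tau$ so that an agent that goes reaches $x_j$ with exactly two steps left. An agent that waits then runs out of time on reaching the gate. Both choices gather the same data in stages 2 and 3, but only going gathers data on $W$.

If outcome 1 has probability $u$ at $x_j$, the two steps there are worth
$$(1+u)(1+2u_j-u)=(1+u_j)^2-(u-u_j)^2.$$
So waiting is worth 0, and going is worth
$$\eta-\sum_{j\in W}p_j(\theta)\,(\theta_j(1)-u_j)^2.\tag{5}$$
Under $\theta^*$, each episode of waiting incurs regret $\eta$.

Let $K_t$ count the episodes among the first $t$ in which the agent goes. The divergence from $\theta'$ to $\theta^*$ in one such episode is
$$I=\sum_{j\in W}p_j(1+v_j)\,\mathrm{kl}(v_j,u_j)>0.$$

**Lemma 4.4.** *Under $\theta'$, there are a constant $\gamma>0$ and an almost surely finite random variable $Z$ such that, for all $t\ge1$, the conditional probability of going in episode $t+1$ is at most*
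$$Z\big(t^{-\kappa+\varepsilon}e^{-(1-\varepsilon)IK_t}+e^{-\gamma t}\big).$$

*Proof.* Let $E$ be the set of $\theta$ with $|\theta_i(1)-u_i|\le\rho$ for all $i\in X$. Let $B$ be the set where this inequality fails for some $i\in U$, or where $p_j(\theta)<p_j/2$ for some $j$. By (5), the agent goes only if its sample lies in $E\cup B$.

The pairs used in stages 2 and 3 have linearly growing counts and convergent empirical distributions. By Lemma 4.2(i) and (2), the posterior probability of $B$ is almost surely $O(e^{-\gamma t})$ for some constant $\gamma>0$.

For $E$ we may ignore pairs outside $X$, whose factors cancel. Write $k=K_t$, and let $h$ be the number of blocks of $P$ that meet $U$. The other blocks of $P$ have at most $2k$ observations each. Lemma 4.2(ii) gives
$$M(\Theta)\ge w_PM_P(\Theta)\ge c\,t^{-dh}(k+1)^{-d|W|}\prod_{i\in X}L_i(\theta_i').$$

Any $P'\in\mathcal F$ with $\lambda_{P'}(E)>0$ refines $P^U$, by the choice of $\rho$. It therefore isolates every element of $W$ and has at least $h+\delta$ blocks inside $U$. Each pair in $U$ has $t$ observations, so each such block contributes at most $Ct^{-d}$ by Lemma 4.2(i). Since $d\delta=\kappa$,
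$$\frac{M(E)}{M(\Theta)}\le\frac{C\,t^{-\kappa}}{\prod_{i\in U}L_i(\theta_i')}\cdot\Bigg[(k+1)^{d|W|}\prod_{j\in W}\frac{\sup_{|\psi(1)-u_j|\le\rho}L_j(\psi)}{L_j(\theta_j')}\Bigg].$$

By (3), the first factor is almost surely $O(t^{-\kappa+\varepsilon})$. If $k\to\infty$, the strong law gives $n_j/k\to p_j(1+v_j)$ and $\hat\theta_j\to\theta_j'$. Since $\mathrm{KL}(\hat\theta_j\|\psi)\ge\mathrm{kl}(\hat\theta_j(1),\psi(1))$, the strict inequality (4) makes the bracket $O(e^{-(1-\varepsilon)Ik})$. If $k$ stays bounded, the bracket takes finitely many values and the same bound holds. □

*Proof of the lower bounds in Theorem 4.1.* Write $\Pr'$ and $\Pr^*$ for probabilities under $\theta'$ and $\theta^*$. Choose $z$ with $\Pr'(Z\le z)\ge1/2$. If $K_T>k\ge1$, the agent goes in some episode $t+1$ with $K_t=k\le t<T$. Whether the bound of Lemma 4.4 holds at time $t$ with constant $z$ is determined by the history. Therefore
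$${\Pr}'(K_T>k)\le\frac12+z\sum_{t=k}^T\big(t^{-\kappa+\varepsilon}e^{-(1-\varepsilon)Ik}+e^{-\gamma t}\big).\tag{6}$$

Suppose $\kappa>1$, and take $\varepsilon<\kappa-1$. For a large constant $k$, (6) gives $\Pr'(K_T\le k)\ge1/3$ for all $T$. On this event there are at most $2k$ observations from $W$, the only pairs where the two dynamics differ. So $\Pr^*(K_T\le k)\ge c$ for all $T$. Letting $T\to\infty$ proves (c).

Suppose $0<\kappa\le1$, and take
$$k=\Big\lceil\frac{(1-\kappa+2\varepsilon)\log T}{(1-\varepsilon)I}\Big\rceil.$$
The sum in (6) tends to zero. Under $\theta'$, the log-likelihood ratio of $\theta'$ to $\theta^*$ is a random walk with bounded independent increments of mean $I$, taking one step each time the agent goes. With probability $1-o(1)$, its first $k$ partial sums are at most $(1+\varepsilon)Ik$. Changing measure gives $\Pr^*(K_T\le k)\ge\frac14e^{-(1+\varepsilon)Ik}$ for large $T$. Hence
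$$\mathbb E\,\mathrm{Reg}(T)\ge\tfrac14\eta(T-k)e^{-(1+\varepsilon)Ik}=\Omega\Big(T^{\,1-\frac{1+\varepsilon}{1-\varepsilon}(1-\kappa+2\varepsilon)}\Big).$$
The exponent tends to $\kappa$ as $\varepsilon\to0$. □

### 4.4 Upper bounds

Fix an environment, assumed noisy if $\delta>0$. Adding permanent singletons does not change the defect, so we take $X$ to contain all pairs. We generate in advance an independent list of i.i.d. outcomes for each pair, to be read in order on its visits.

Say that a policy *touches* a pair if it visits the pair with positive probability under $\theta^*$. Say that $\theta$ is *accurate* at $i$ if $\|\theta_i-\theta_i^*\|\le3r$. If $\theta$ is accurate on the pairs that $\pi$ touches, coupling the two trajectories gives $|V_\pi(\theta)-V_\pi(\theta^*)|\le Cr$. There are finitely many policies, so we can fix $r\in(0,1)$ small enough that:

> (★) If the sample is accurate on the pairs touched by the chosen policy, and on those touched by some optimal policy, then the chosen policy is optimal.

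If $\delta>0$, we also require $\theta_i^*(o)\ge4r$ for all $i,o$. Let $G_s=\{\theta:\|\theta_i-\theta_i^*\|\le s\text{ for all }i\}$.

We compare $\mathcal F$ with its closure $\bar{\mathcal F}=\{P^U:P\in\mathcal F,\ U\subseteq X\}$. Put $F=|\bar{\mathcal F}|$ and $\bar M=\sum_{Q\in\bar{\mathcal F}}M_Q$, so that $\bar M\ge M$.

**Lemma 4.5.** *There is a function $Y\ge1$ of the outcome lists, with $\mathbb EY^{1+r}<\infty$, such that before every episode $t$,*
$$M(G_{3r})\ge c\,t^{-\kappa}\,Y^{-1}\bar M(\Theta).$$
*In particular, the posterior probability of $G_{3r}$ is at least $c\,t^{-\kappa}/Y$.*

*Proof.* **Step 1: isolating pairs.** For $V\subseteq X$, let $\bar M^V\ge\bar M$ be the measure obtained by replacing $L_i$ with 1 for $i\in V$. If the event $E$ depends only on coordinates outside $V$, then for any sets $B_i$,
$$\bar M\big(E\cap\{\theta_i\in B_i\text{ for all }i\in V\}\big)\ge\frac1F\,\bar M^V(E)\prod_{i\in V}\int_{B_i}L_i\,d\lambda.\tag{7}$$
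To see this, take the partition $Q$ that contributes most to $\bar M^V(E)$, and keep only the term $Q^{X\setminus V}\in\bar{\mathcal F}$ on the left.

Suppose $\|\hat\theta_i-\theta_i^*\|\le r$. Then $L_i(\theta_i)\le e^{-n_ir^2/2}$ whenever $\|\theta_i-\theta_i^*\|>2r$. Applying (7) with $V=\{i\}$, and then Lemma 4.2(i), gives
$$\bar M(\|\theta_i-\theta_i^*\|>2r)\le e^{-n_ir^2/2}\bar M^{\{i\}}(\Theta)\le\xi(n_i)\,\bar M(\Theta),\tag{8}$$
where $\xi(n)=F(n+1)^Ne^{-nr^2/2}$. The data at other pairs are arbitrary here, so (8) also holds for $\bar M^V$ when $i\notin V$.

**Step 2: mass near the truth.** Choose $n_0$ with $\xi(n)\le1/(2|X|)$ for all $n\ge n_0$. Call $i$ *irregular* if $n_i<n_0$ or $\|\hat\theta_i-\theta_i^*\|>r$, and let $V$ be the set of irregular pairs. By (8), at least half the mass of $\bar M^V$ has every coordinate outside $V$ within $2r$ of the truth. By (7),
$$\bar M(G_{2r})\ge\frac{\bar M(\Theta)}{2F}\prod_{i\in V}J_i,\qquad J_i=\int_{\|\psi-\theta_i^*\|\le2r}L_i\,d\lambda\le1.$$
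Let $Y_i$ be the supremum of $1/J_i$ over all prefixes of list $i$ at which $i$ is irregular, and let $Y=\prod_iY_i$. Then $\bar M(G_{2r})\ge\bar M(\Theta)/(2FY)$ at all times.

A prefix of length $n$ has at most $(n+1)^N$ possible empirical distributions. Each has probability at most $L_i(\theta_i^*)=e^{-n\mathrm{KL}(\hat\theta_i\|\theta_i^*)}$. For an irregular prefix with $n\ge n_0$, we have $L_i(\theta_i^*)\le e^{-nr^2/2}$. Since $(1+r)(1-r)=1-r^2$, Lemma 4.2(iii) gives
$$\mathbb E\big[J_i^{-(1+r)};\ \text{irregular at length }n\big]\le C(n+1)^{3N}e^{-nr^4/2}.$$
This is summable, and the shorter prefixes contribute a finite amount. The $Y_i$ are independent, so $\mathbb EY^{1+r}<\infty$.

**Step 3: returning to $\mathcal F$.** It remains to show that $M(G_{3r})\ge c\,t^{-\kappa}\bar M(G_{2r})$. If $\delta=0$, this follows from $\bar{\mathcal F}=\mathcal F$. Otherwise take $Q\in\bar{\mathcal F}$ and a refinement $P'\in\mathcal F$ with at most $\delta$ extra blocks.

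For $B\subseteq X$, let $L_B=\prod_{i\in B}L_i$, and let $\Gamma_B(s)$ be the set of distributions within $s$ of every $\theta_i^*$, $i\in B$. If a block $B$ of $Q$ splits into $B_0,\dots,B_m$, then
$$\int_{\Gamma_B(2r)}L_B\,d\lambda\le\Big(\int_{\Gamma_{B_0}(3r)}L_{B_0}\,d\lambda\Big)\prod_{j=1}^m\sup_{\Gamma_{B_j}(2r)}L_{B_j}\le Ct^{dm}\prod_{j=0}^m\int_{\Gamma_{B_j}(3r)}L_{B_j}\,d\lambda.$$
The last step is Lemma 4.2(ii), which applies because points of $\Gamma_{B_j}(2r)$ have all coordinates at least $2r$. Multiplying over blocks gives $M_Q(G_{2r})\le Ct^\kappa M_{P'}(G_{3r})$. Summing over $Q$ completes the proof. □

*Proof of the upper bounds in Theorem 4.1.* Fix $T\ge2$. Call a pair *known* once it has $n_T=\lceil C_0\log T\rceil$ observations. Call an episode

- *faulty* if its sample is inaccurate at a known pair;
- *informative* if its policy touches an unknown pair;
- *early* if every optimal policy touches an unknown pair.

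By (★), every suboptimal episode is of one of these kinds.

The probability that some prefix of length at least $n_T$ has empirical error above $r$ is at most $|X|\sum_{n\ge n_T}(n+1)^Ne^{-nr^2/2}$. If there is no such prefix, Lemma 4.2(i) and (2) bound the probability of a fault in each episode by $CT^Ce^{-n_Tr^2/2}$. For large $C_0$, the expected number of faulty episodes is therefore $O(1)$.

Each informative episode visits an unknown pair with conditional probability at least some constant $p>0$. At most $|X|n_T$ episodes can do so. The number $K_{\rm inf}$ of informative episodes is thus stochastically dominated by a sum of $|X|n_T$ independent geometric variables with parameter $p$. Hence $\|K_{\rm inf}\|_{L^q}=O(\log T)$ for each fixed $q<\infty$.

An early episode whose sample lies in $G_{3r}$ uses an optimal policy, so it is informative. The agent's randomness is independent of the outcome lists. Lemma 4.5 therefore bounds the number $K_{\rm early}$ of early episodes through
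$$\mathbb E[K_{\rm inf}\mid\text{lists}]\ge c\,T^{-\kappa}Y^{-1}\,\mathbb E[K_{\rm early}\mid\text{lists}].$$
By Hölder's inequality,
$$\mathbb EK_{\rm early}\le CT^\kappa\,\mathbb E[YK_{\rm inf}]=O(T^\kappa\log T).$$
This proves all the upper bounds except the $o(T)$ bound at $\kappa=1$, which is proved in Section 8. □

## 5 Consequences for Efficient Sampling

Call a prior **convergent** if posterior sampling with it has expected regret $o(T)$ in every noisy environment. By Theorem 4.1, this holds exactly when $\delta(N-1)\le2$.

**Size of the space** Say that a partition $P$ makes $|X|-|P|$ merges. The number of merges in a convergent prior can be only logarithmic in its number of clusterings.

**Theorem 5.1.** *If a convergent prior contains a partition with $k$ merges, then $|\mathcal F|\ge2^k/(k^2+1)$. If $N\ge4$, then $|\mathcal F|\ge2^k$.*

*Proof.* Let $P$ be the partition. Choose a representative of each block, and let $R$ contain the other $k$ elements. For each $S\subseteq R$, choose $P_S\in\mathcal F$ refining $P^{X\setminus S}$ with at most $\delta$ extra blocks.

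The elements of $R$ that are singletons in $P_S$ include all of $S$. They include at most $\delta$ others, since separating any other from its representative costs an extra block. So one member of $\mathcal F$ serves at most $\sum_{j\le\delta}\binom kj$ sets $S$. Convergence gives $\delta\le2$, and gives $\delta=0$ when $N\ge4$. □

TCRL-Theoretic uses $1+\log_2n$ clusterings for a complete binary layer of $n$ states. Any convergent space containing them needs at least $2^{n-1}/n^2$.

**Few outcomes** An exponentially large space can still be easy to sample. Define the *opt-out prior* by drawing a partition from the TCRL-Theoretic prior and then isolating each pair independently with probability $\beta=1/(2|\mathcal S||\mathcal A|)$.

**Theorem 5.2.** *Posterior sampling with the opt-out prior has expected regret $O(\log T)$ for all dynamics. If the dynamics are drawn from either the opt-out prior or the TCRL-Theoretic prior, and rewards lie in $[r_{\min},r_{\max}]$, its Bayesian regret is*
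$$O\Big((r_{\max}-r_{\min})\,\tau|\mathcal S|\sqrt{|\mathcal A|\,\tau T\log(|\mathcal S||\mathcal A|\tau T)}\Big)$$
*with an absolute constant. For fixed $N$, the clustering for episode $t$ can be sampled exactly in time polynomial in $|\mathcal S|,|\mathcal A|,\tau,t$.*

*Proof.* The defect is zero, so Theorem 4.1(a) gives the first claim.

The displayed bound, with $\tau T$ the number of steps, holds for exact posterior sampling whenever the dynamics come from the agent's own prior [Osband et al., 2013; Mandel et al., 2016, Theorem 4.1]. With probability at least $1/2$ no pair is isolated, so the opt-out prior is at least half the original prior as a measure. Regret is nonnegative, so passing to the original prior costs at most a factor of two.

For sampling, let $f_i(\psi)$ be the likelihood monomial of pair $i$, and let $z_i=\int f_i\,d\lambda$. A candidate block $B$ of the original prior now has marginal likelihood
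$$\int\prod_{i\in B}\big(\beta z_i+(1-\beta)f_i(\psi)\big)\,d\lambda(\psi).$$
Expand the product one factor at a time. There are at most $(\tau t+1)^N$ monomials, with nonnegative rational coefficients of polynomial length, and each integrates by (1). These integrals let us sample the ancestor level for each depth and action. Within each chosen block, sample a monomial in proportion to its coefficient times its integral. Then trace the expansion backward, choosing between the two terms of each factor in proportion to their contributions. This samples the isolated pairs exactly. □

**Many outcomes** The dependence on $N$ cannot be made polynomial by choosing a different convergent prior. Consider a sequence of clustering priors $(X_n,\mathcal F_n,w)$ that do not depend on $N$. We say it has *large clusters* if, for some polynomial $p$:

- $|X_n|\le p(n)$;
- every weight is at least $2^{-p(n)}$;
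- some member of $\mathcal F_n$ puts the elements labeled $0,1,\dots,n$ in one block.

**Theorem 5.3.** *Suppose a sequence of priors has large clusters and each is convergent for some $N\ge4$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm, given $n$, $N$ and arbitrary outcome counts in unary, samples a partition within total variation distance $1/4$ of the posterior.*

*Proof.* Each $\mathcal F_n$ has defect zero. We use a sampler to compute the independence number $\alpha$ of a graph on $\{1,\dots,n\}$.

Set $g=\lceil p(n)\rceil+7$, $\gamma=g\ln2$ and $m=(n+1)^3g^2$. Choose an integer $N\in[m^2/\gamma,\ m^2/\gamma+2]$. Give each of the elements $0,\dots,n$ exactly $m$ observations, all distinct, as follows:

- element 0 shares $2g$ outcomes with each vertex;
- two nonadjacent vertices share $g$ outcomes, and adjacent vertices share none;
- each shared outcome occurs at exactly two elements, and the remaining outcomes are private.

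This is possible because $m\ge2gn$ and $N\ge(n+1)m$. Other elements of $X_n$ have no data.

Consider a block with $s$ observed elements, in which $e$ outcomes occur twice. By (1) and $x-x^2/2\le\ln(1+x)\le x$, its log marginal likelihood is
$$e\ln2-\binom s2\frac{m^2}N-s\Big(m\ln N+\frac{m(m-1)}{2N}\Big),$$
with error at most $(sm)^3/(6N^2)$. The last term sums to a constant over the blocks of any partition. Also $|m^2/N-\gamma|\le2\gamma^2/m^2$. So a partition $Q$ has log marginal likelihood equal to a constant plus $\gamma\sigma(Q)$, where
$$\sigma(Q)=\#\{\text{vertices in the block of }0\}-\#\{\text{edges inside blocks}\}.$$
The total error is at most $(n+1)^3\gamma^2/(6m)+(n+1)^2\gamma^2/m^2\le1$.

Deleting one endpoint of each edge in the block of 0 leaves an independent set, so $\sigma(Q)\le\alpha$. Because the defect is zero, $\mathcal F_n$ contains the partition whose only nontrivial block is 0 together with a maximum independent set. This partition has $\sigma=\alpha$.

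The posterior probability that $\sigma<\alpha$ is therefore at most $2^{p(n)-g}\exp(2)<1/12$. An approximate sample reveals $\alpha$ with probability at least $2/3$. □

## 6 Discussion

Our results do not contradict the Bayesian bound of Mandel et al. [2016]. The bad environments have a pattern of shared dynamics that the restricted prior omits, so they have prior probability zero. They are nevertheless natural cases for clustering: in Theorem 4.3, every pair but one behaves identically. Putting more weight on the unclustered hypothesis cannot restore convergence, because the weights do not enter the defect.

The results have several limits.

- They concern exact posterior sampling with a fixed prior. They do not cover TCRL-Relaxed, forced exploration, or priors that change with time.
- In Theorem 4.1 and the definition of a convergent prior, the environment is chosen after the prior. A space tailored to known rewards and transitions could be smaller, although Theorem 4.3 shows that the tailoring in TCRL-Theoretic is not enough.
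- The constants in our fixed-environment upper bounds can be very large.
- Theorem 5.3 concerns worst-case data and leaves open sampling on typical histories.

## 7 Conclusion

For clustering priors with uniform Dirichlet parameters that include the unclustered hypothesis, the worst regret exponent over noisy environments is $\min\{1,\delta(N-1)/2\}$. Regret is logarithmic in all environments exactly when any element can leave its cluster without disturbing the others. A space that converges in all environments must be exponentially large in the number of merges it allows. For a fixed number of outcomes, the opt-out prior still combines efficient exact sampling, the Bayesian guarantee of TCRL-Theoretic, and logarithmic regret. It would be useful to know how small a convergent space can be when it is designed for one given transition and reward structure.

## 8 Appendix

*Proof of Lemma 4.2.* (i) The pointwise bound is Pinsker's inequality, and integrating it over $N-1$ dimensions gives the upper bound. The right side of (1) is the reciprocal of $\binom{n+N-1}{N-1}\frac{n!}{\prod_on_o!}$. The lower bound follows because $\frac{n!}{\prod_on_o!}\prod_o\hat\theta(o)^{n_o}\le1$ and $\binom{n+N-1}{N-1}\le(n+1)^N$.

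(ii) Let $v$ have coordinate sum zero and $\|v\|\le r/\sqrt{n+1}$. Then $\phi\pm v$ lie in the simplex, and
$$\frac{L(\phi+v)L(\phi-v)}{L(\phi)^2}=\prod_o\Big(1-\frac{v(o)^2}{\phi(o)^2}\Big)^{n_o}\ge\Big(1-\frac1{4(n+1)}\Big)^n\ge\frac34.$$
So $L(\phi+v)+L(\phi-v)\ge L(\phi)$. Integrate over this symmetric set of $v$, which has measure $c(n+1)^{-d}$.

(iii) The map $\zeta\mapsto(1-r)\phi+r\zeta$ sends the simplex into the stated ball and multiplies volume by $r^{N-1}$. Since $L$ is log-concave and at most one, $L((1-r)\phi+r\zeta)\ge L(\phi)^{1-r}L(\zeta)$. Now apply (i). □

*Proof that regret is $o(T)$ when $\kappa=1$.* We use Lévy's conditional Borel–Cantelli lemma [Williams, 1991, §12.15]. It states that, almost surely on the event that the conditional probabilities of adapted events have a divergent sum, the number of occurrences is asymptotic to that sum.

By Lemma 4.5, the sample lies in $G_{3r}$ infinitely often almost surely. So some optimal policy is played infinitely often, and every pair it touches is visited infinitely often.

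Let $E^*$ be the set of $\theta$ for which some optimal policy touches only accurate pairs. By (8) and the strong law, $M(\Theta\setminus E^*)=o(1)\,\bar M(\Theta)$ almost surely. Lemma 4.5 gives $M(E^*)\ge c\,\bar M(\Theta)/(Yt)$. Hence $t\,M(E^*)/M(\Theta)\to\infty$. By Lévy's lemma, the number of the first $t$ samples that lie in $E^*$, divided by $\log t$, tends to infinity almost surely.

An early episode whose sample lies in $E^*$ is faulty or informative. Otherwise its policy would touch only known pairs and be optimal by (★), contradicting earliness. The expected number of faulty or informative episodes is $O(\log T)$, and the early episodes form an initial segment. By Markov's inequality, episode $\lceil\sqrt T\rceil$ is therefore early with probability $o(1)$. Thus $\mathbb EK_{\rm early}\le\sqrt T+o(T)$, as required. □
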